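\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\G}{{\mathscr G}_T}
\newcommand{\oE}{o_{\mathbb E}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\om}{\omega^\circ}
\allowdisplaybreaks

\begin{document}

\title[A reconstruction threshold for dynamic random graphs]{A reconstruction threshold for dynamic random graphs\\ observed through their degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a graph on $N$ vertices whose edges switch on and off according to independent Markov chains, and of which only the degrees and persisting degrees are recorded. Earlier work uses such data to estimate parameters. We determine when they reveal the graph trajectory itself. With $d$ the mean degree ($1\ll d\ll N$) and $L$ the mean lifetime of an edge, the answer is governed by $\kappa=\sqrt{Nd^3}/L$. If $\kappa$ is below a constant, the maximum-entropy ensemble constrained by the time-resolved data recovers all but a vanishing fraction of the edges, and so does a linear program that is given only the degrees. If $\kappa\to\infty$, no method does asymptotically better than ignoring the data. Both results allow heterogeneous edge parameters. For homogeneous graphs we locate the transition to within five per cent: reconstruction is possible for $\kappa<2.6$ and impossible for $\kappa>e$.
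\end{abstract}

\maketitle

\section{Introduction}

Many networks change over time while their links stay hidden from the analyst. A bank may report how many counterparties it has, and a platform may display how many contacts each user has, without either of them naming the other party. What becomes available is one time series per vertex, and the network has to be inferred from these.

Garlaschelli, Mandjes, Pijpers and Wang \cite{GMPW} formalized this situation. At each time one sees, for every vertex, its number of neighbors and the number of these that persist for one more step. They estimate the parameters of a maximum-entropy model from these data, and show consistency and asymptotic normality for a fixed number of vertices. This identifies the \emph{law} of the network. To trace contagion, or to judge whether publishing the data discloses confidential links, one needs to know more: do the data determine \emph{who was linked to whom, and when}? If so, does the maximum-entropy principle find these links?

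We answer both questions for large graphs. Let $N$ be the number of vertices, $d$ the mean degree, and $L$ the mean lifetime of an edge, counted in observation steps. Suppose that $1\ll d\ll N$ and that the horizon $T$ is long compared with $L$. The decisive quantity is
\[\kappa:=\frac{\sqrt{Nd^3}}{L}.\]
For a homogeneous graph with $\kappa<1/2$, the maximum-entropy ensemble that reproduces the observed time series concentrates on the true trajectory, up to a vanishing fraction of the edges (Theorem~\ref{T1}). It requires no knowledge of the parameters and is the solution of a convex program. If $\kappa\to\infty$, the data explain a vanishing share of the variance of the edges, whatever method is used (Theorem~\ref{T2}). Both results extend to edge parameters that vary within a constant factor, with a smaller constant in place of $1/2$. Maximum entropy is therefore optimal up to a constant factor in the required observation frequency. Finally, for homogeneous graphs the data determine almost all edges if $\kappa<2.6$, and fail to do so if $\kappa>e=2.718\ldots$ (Theorem~\ref{T3}). We do not determine the exact constant.

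The scale has a simple explanation. An edge leaves four marks in the data: both endpoints gain a neighbor when it appears, and both lose one when it disappears. Each kind of mark occurs at a given vertex and time with probability about $d/L$. A given mark thus belongs to about $NL(d/L)^3=\kappa^2$ accidental patterns of four marks that span at most $L$ steps. Near the transition, of the order of $\sqrt{N/d}$ edges appear in every step, so a single step does not reveal who is paired with whom.

\medskip

Two bodies of earlier work are relevant.

\begin{itemize}
\item[(a)] The first concerns \emph{inference from aggregate network data}. The maximum-entropy principle of Jaynes \cite{JAY} is a standard tool for network reconstruction \cite{SG}, and was extended to degrees and persisting degrees in \cite{CTG}. The statistical guarantees in \cite{GMPW}, like those obtained from subgraph counts in \cite{MW} and from population counts in \cite{BMM}, concern parameters. Closest to our question is the work of Bagrow and Lehmann \cite{BL}, who recover edge activity from vertex activity. They assume that the underlying static network is known, whereas here no edge is known in advance. That nonnegativity and linear constraints can single out a sparse vector is familiar from compressed sensing \cite{DT}.

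\item[(b)] The second concerns \emph{planted structures}. Grouping the marks into fours resembles the recovery of a planted matching. For graphs that problem was solved in \cite{MMX,DWXY}, and the exponential tilting of alternating paths in \S\ref{SS:walks} is borrowed from this literature. For hypergraphs it was analyzed by the cavity method in \cite{ATSZ}. Villani and Yang \cite{VY} obtained rigorous bounds from first moments, generating functions and a change of measure, and Section~\ref{S4} uses the same three tools. In all these models the false edges are independent noise. Here they are produced by the true edges themselves, and are strongly dependent. This feature is shared by the recovery of a hypergraph from its graph projection, for which \cite{BGPY} finds the critical exponent.
\end{itemize}

We bring the methods of (b) to bear on the problem of (a). Two observations make this possible. First, the degrees fix the total lifetime of the edges, whereas for small $\kappa$ a long chain of wrong reassignments necessarily increases it. Second, the dependence between false edges can be removed by discarding a negligible number of them, which makes an accurate count of competing trajectories feasible.

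\medskip

Section~\ref{S2} sets up the model and collects moment bounds. Section~\ref{S3} defines the estimator, and proves its consistency and the converse. Section~\ref{S4} locates the transition in the homogeneous case, and Section~\ref{S5} evaluates the bounds numerically.

\section{Framework and preliminaries}\label{S2}

This section describes the graph process and the data, rephrases both in terms of the periods during which edges are present, and derives the estimates used later.

\subsection{Dynamic random graph.}
For each unordered pair $ij$ of distinct vertices in $\{1,\dots,N\}$, let $(A_{ij}(t))_{t\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$. The chains are independent. They define graphs $G_t$, with $|G_t|$ edges, and the trajectory $\G=(G_1,\dots,G_T)\in\Omega^T$, where $\Omega$ is the set of graphs on these vertices. As in \cite{GMPW}, put
\[p_{ij}:=\PP(A_{ij}(t)=1),\qquad q_{ij}:=\PP(A_{ij}(t)=A_{ij}(t+1)=1)<p_{ij}.\]
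The mean lifetime of the edge is $L_{ij}:=p_{ij}/(p_{ij}-q_{ij})$. In one step, a present edge disappears with probability $1/L_{ij}$, and an absent edge appears with probability $p_{ij}/((1-p_{ij})L_{ij})$. In \cite{GMPW} the $p_{ij}$ and $q_{ij}$ are functions of $2N$ vertex parameters; we do not need this structure.

Define $p:=\max p_{ij}$, $L:=\max L_{ij}$, $d:=Np$ and $\kappa:=\sqrt{Nd^3}/L$. All parameters, including $T$, depend on $N$, and limits are for $N\to\infty$. We assume throughout that, for a fixed $K\ge1$,
\begin{equation}\label{ass}
p_{ij}\ge p/K,\qquad L_{ij}\ge L/K,\qquad d\to\infty,\qquad p\to0,\qquad T/L\to\infty.
\end{equation}
The \emph{homogeneous} case is $K=1$. We also write
\[n:=\frac{NdT}{2L},\qquad V:=T\sum_{i<j}p_{ij},\qquad \rho:=\frac{K^2d}{(1-p)L},\]
so that $V\asymp nL$, $NT\rho\asymp n$ and $Nd=o(n)$.

\subsection{Observation process.}
The data $Y$ consist of the degrees and the persisting degrees of all vertices:
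\[k_i(t):=\sum_{j\ne i}A_{ij}(t)\quad(1\le t\le T),\qquad h_i(t):=\sum_{j\ne i}A_{ij}(t)A_{ij}(t+1)\quad(1\le t<T).\]
Let $\pi_{ij}(t):=\PP(A_{ij}(t)=1\,|\,Y)$. With sums running over $i<j$ and $1\le t\le T$, set
\begin{equation}\label{defR}
R:=\frac{\sum\E\,(A_{ij}(t)-\pi_{ij}(t))^2}{\sum p_{ij}(1-p_{ij})}=\frac{V-\sum\E[A_{ij}(t)\,\pi_{ij}(t)]}{(1+o(1))\,V}.
\end{equation}
This is the smallest normalized mean squared error of any estimator of the edges, even one that knows the parameters. Ignoring the data achieves the value $1$.

Replacing $T$ by an integer multiple cannot increase $R$. Indeed, the longer record contains the data of each block of length $T$, and the process is stationary. \emph{In lower bounds for $R$ we may therefore take $T$ as large as we wish.}

\subsection{Spells and candidates.}
A \emph{spell} of a trajectory is a triple $f=(ij,s,t)$ such that $[s,t]$ is a maximal time interval on which the edge $ij$ is present. Its length is $\ell_f:=t-s+1$, and $\Lambda(S)$ is the total length of a set $S$ of spells. We identify a trajectory with its set of spells. A triple is \emph{interior} if $2\le s\le t\le T-1$. Let $\omega$ be the set of spells of $\G$, and $\om$ the set of its interior spells. An interior triple lies in $\omega$ precisely when it is a spell of the two-sided process.

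Let $b_i(s)$ be the number of spells at vertex $i$ that start at time $s$, and $c_i(t)$ the number that end at time $t$. For $2\le s\le T$ and $1\le t<T$ these counts are observed:
\[b_i(s)=k_i(s)-h_i(s-1),\qquad c_i(t)=k_i(t)-h_i(t).\]
Conversely, together with the $k_i(1)$ they determine $Y$. The four contributions of an interior spell to these counts are its \emph{marks}. An interior triple $f=(ij,s,t)$ is a \emph{candidate} if
\[B_f:=b_i(s)\,b_j(s)\,c_i(t)\,c_j(t)>0.\]

We write $\oE(x)$ for a nonnegative function of $\G$ with mean $o(x)$. Bounds containing such terms are thus uniform over the competing trajectories or ensembles under consideration. As usual, $\oP(x)$ is a term that tends to zero in probability after division by $x$.

\subsection{Moment bounds.}
(a)~By the Markov property, distinct triples $f_1,\dots,f_m$ satisfy, for the two-sided process,
\begin{equation}\label{mom}
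\PP(f_1,\dots,f_m\text{ are spells})\le\prod_{r=1}^m\lambda(\ell_{f_r}),\qquad\lambda(\ell):=\frac{\rho}{NL}\Big(1-\frac1L\Big)^{\ell-1}.
\end{equation}
Indeed, each spell requires one appearance, $\ell-1$ survivals and one disappearance, and distinct spells on the same pair use different transitions. Note that $\sum_\ell\lambda(\ell)=\rho/N$. A non-interior spell contains time $1$ or time $T$, and its length is then dominated by a geometric variable with mean $L$. Hence, for $r=0,1,2$,
\begin{equation}\label{len}
\E\sum_{f\in\omega}\ell_f^r=O(nL^r),\qquad\E\sum_{f\in\omega\setminus\om}\ell_f^r=O(NdL^r)=o(nL^r).
\end{equation}

\noindent(b)~Add to the event in \eqref{mom} at most $m$ conditions of the form $b_v(s)\ge1$, with distinct times $s$, and at most $m$ conditions $c_v(t)\ge1$, with distinct times $t$. Suppose that $J$ of these conditions are not fulfilled by $f_1,\dots,f_m$ themselves. Then the probability of the resulting event is at most
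\begin{equation}\label{wit}
(1+m/d)^m\,\rho^J\prod_{r=1}^m\lambda(\ell_{f_r}).
\end{equation}
To see this, choose for each of the $J$ conditions a spell that fulfils it. As the times are distinct, one spell serves at most one condition of each type, so the coincidences form a partial matching between the two types. The sum of $\lambda$ over the triples fulfilling one condition is at most $\rho$. For a matched pair of conditions it is at most $N\lambda(1)=\rho/L\le\rho^2/d$. Now apply \eqref{mom} and sum over the partial matchings.

\medskip

\noindent(c)~With $\delta:=2/\kappa+2/\kappa^2$, every interior $f=(ij,s,t)$ and every time $\tau$ satisfy
\begin{equation}\label{EB}
\E B_f\le16\rho^4(1+\delta),\qquad\E[A_{ij}(\tau)B_f]\le16\rho^4(p+\delta).
\end{equation}
Let $\xi$ and $\zeta$ indicate that a spell on $ij$ starts at $s$, respectively ends at $t$. By \eqref{mom}, the variables $b_i(s)-\xi$ and $c_i(t)-\zeta$ have means at most $\rho$, and their product has mean at most $\rho^2+N\lambda(1)\le2\rho^2$. This pair of variables, its counterpart at $j$, and the chain $A_{ij}(\cdot)$ are independent. Therefore
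\[\E[B_f\,|\,A_{ij}(\cdot)]\le4(\xi+\rho)^2(\zeta+\rho)^2\le16(\xi+\rho^2)(\zeta+\rho^2).\]
Moreover $\E\xi,\E\zeta\le\rho/N$ and $\E[\xi\zeta]\le(\rho/N)^2+\lambda(1)$. Since $N\rho\ge\kappa$ and $N\rho^3L\ge\kappa^2$, we obtain \eqref{EB}.

\section{The estimator and its properties}\label{S3}

We now define the estimator, show that it recovers the trajectory when $\kappa$ is small, and show that nothing can be recovered when $\kappa$ is large.

\subsection{Estimator.}
An \emph{ensemble} is a probability distribution $\nu$ on $\Omega^T$. Let $p^\nu_{ij}(t)$ be the $\nu$-probability that $ij$ is present at time $t$, and $q^\nu_{ij}(t)$ the probability that it is present at both $t$ and $t+1$. Our estimator $\widehat\nu$ is the ensemble of maximal Shannon entropy subject to
\[\sum_{j\ne i}p^\nu_{ij}(t)=k_i(t),\qquad\sum_{j\ne i}q^\nu_{ij}(t)=h_i(t)\qquad\text{for all $i$ and $t$}.\]
These are the constraints of \cite{GMPW}, imposed at each time rather than on time averages. They are feasible, since the point mass at $\G$ satisfies them. Given the $p^\nu_{ij}(t)$ and $q^\nu_{ij}(t)$, the entropy is maximized by independent time-inhomogeneous Markov chains. Finding $\widehat\nu$ is thus a convex program in $O(N^2T)$ variables, with domain
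\begin{equation}\label{poly}
\max\{0,\,p_{ij}^\nu(t)+p^\nu_{ij}(t+1)-1\}\le q^\nu_{ij}(t)\le\min\{p^\nu_{ij}(t),\,p^\nu_{ij}(t+1)\}.
\end{equation}

We analyze a larger class. Call $\nu$ \emph{admissible} if
\[\sum_{j\ne i}p^\nu_{ij}(t)=k_i(t)\ \text{ for all $i$ and $t$},\qquad\sum_{i,t}\sum_{j\ne i}q^\nu_{ij}(t)\ge\sum_{i,t}h_i(t).\]
Both $\widehat\nu$ and the conditional law of $\G$ given $Y$ are admissible. So is the ensemble $\widetilde\nu$ obtained by maximizing $\sum q^\nu_{ij}(t)$ subject to \eqref{poly} and the degree constraints. This is a linear program that uses the degrees only. The error of an ensemble is
\[\Delta(\nu):=\frac1V\sum_{i<j}\sum_{t=1}^T\big|p^\nu_{ij}(t)-A_{ij}(t)\big|.\]
Rounding the $p^\nu_{ij}(t)$ gives a trajectory with at most $2V\Delta(\nu)$ wrong entries.

The plan is to decompose the difference between an admissible ensemble and the truth into walks that alternate between true spells and candidates. We first show that such walks drift backwards in time, and then that conservation of the total lifetime rules this out.

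\subsection{Alternating walks.}\label{SS:walks}
In this subsection $\kappa$ is assumed bounded. Then $L\to\infty$, and
\begin{equation}\label{small}
\rho\to0,\qquad N\rho^2\asymp\kappa^2/d\to0,\qquad L\rho^2\asymp\kappa\sqrt p\to0,\qquad L\rho/N\asymp p\to0.
\end{equation}
Put $\theta:=1/(2L)$, $\sigma:=N\rho^2+2\rho$, and $\gamma:=4N\rho^3L=4K^6\kappa^2/(1-p)^3$. Summing geometric series gives
\begin{equation}\label{geo}
\sum_{\ell\ge1}\lambda(\ell)e^{\theta\ell}=(2+o(1))\frac\rho N,\qquad\sum_{\ell\ge1}e^{-\theta\ell}\le2L.
\end{equation}

A \emph{walk} at vertex $i$ is a sequence of spells $f_r=(ij_r,s_r,t_r)\in\om$, with distinct $s_r$ and distinct $t_r$, such that for any two consecutive spells there is a candidate $(iv_r,s_{r+1},t_r)$. Write $\ell_r$ for the length of $f_r$ and $\ell_r'$ for that of this candidate. The \emph{gain} of a walk with $m+1$ spells is
\[\sum_{r=1}^m(\ell_r-\ell_r')=s_{m+1}-s_1.\]
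A walk with $m\ge2$ spells is \emph{closed} if there is also a candidate $(iv_m,s_1,t_m)$. Below, $m$ is fixed and walks are counted over all vertices.

\medskip

\noindent(a)~Consider walks with $m+1$ spells. Their times are determined by $s_1$ and the lengths $\ell_r,\ell'_r$. The $r$-th candidate requires $b_{v_r}(s_{r+1})\ge1$ and $c_{v_r}(t_r)\ge1$. The spells of the walk fulfil the first condition only if $v_r=j_{r+1}$, and the second only if $v_r=j_r$. In \eqref{wit}, summing over $v_r$ therefore yields a factor of at most
\[\sum_v\big(\rho+1_{\{v=j_{r+1}\}}\big)\big(\rho+1_{\{v=j_r\}}\big)=\sigma+1_{\{j_r=j_{r+1}\}}.\]
Summing this over $j_{r+1}$ gives $N\sigma+1$. The sums over $i,j_1,s_1,\ell_{m+1}$ contribute at most $NT\rho$. By \eqref{geo} and \eqref{small},
\begin{equation}\label{open}
\E\sum_{\text{walks}}e^{\theta\cdot\text{gain}}\le NT\rho\,\Big((4+o(1))\,\rho L\,(\sigma+1/N)\Big)^m=NT\rho\,\big(\gamma^m+o(1)\big).
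\end{equation}

\noindent(b)~For a closed walk with $m$ spells we have $\sum_{r=1}^m(\ell_r-\ell'_r)=0$, so the same exponential weights may be inserted. Now $\ell_m'$ is determined by the other lengths, and we bound $e^{-\theta\ell'_m}$ by $1$. The sum over $j_1,\dots,j_m$ of the cyclic product of the factors $\sigma+1_{\{j_r=j_{r+1}\}}$ is a trace, equal to $(N\sigma+1)^m+N-1$. The mean number of closed walks with $m$ spells is thus at most a constant times
\begin{equation}\label{closed}
NT\rho\,\Big[\big(\rho L(\sigma+1/N)\big)^{m-1}(\sigma+1/N)+(\rho L/N)^{m-1}\Big]=o(n).
\end{equation}

\noindent(c)~Call $f\in\om$ \emph{ambiguous} if another candidate has the same time interval and shares a vertex with $f$. By \eqref{wit} the mean number of ambiguous spells is $O(nN\rho^2)=o(n)$. Finally, \eqref{mom} gives
\begin{equation}\label{coinc}
\E\sum_{i}\sum_{s=2}^T\Big[b_i(s)\big(b_i(s)-1\big)+c_i(s-1)\big(c_i(s-1)-1\big)+b_i(s)\,c_i(s-1)\Big]\le3NT\rho^2=o(n).
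\end{equation}

\subsection{Consistency of the estimator.}\label{SS:cons}
Let $\kappa$ be bounded and $\nu$ admissible, and let $x_f$ be the $\nu$-probability that $f$ is a spell. We show that $\Delta(\nu)$ is small if $\limsup\gamma<1$. This condition is used only in step (d).

\medskip

\noindent(a)~\emph{The marks almost agree.} Let $b_i^\nu(s)$ and $c_i^\nu(t)$ be the mean counts under $\nu$. Because $\nu$ reproduces the degrees,
\[\varepsilon_i(s):=b^\nu_i(s)-b_i(s)=c_i^\nu(s-1)-c_i(s-1)\ge-\min\{b_i(s),c_i(s-1)\}\]
for $2\le s\le T$. Admissibility also gives $\sum_{i,s}\varepsilon_i(s)\le0$. By \eqref{coinc} it follows that
\begin{equation}\label{marks}
\sum_{i,s}|\varepsilon_i(s)|\le2\sum_{i,s}b_i(s)\,c_i(s-1)=\oE(n).
\end{equation}
An interior triple that is not a candidate has a mark at a place where the observed count is zero. By \eqref{marks}, these triples have total $x$-weight at most $\oE(n)$. The non-interior triples have total weight at most $|G_1|+|G_T|=\oE(n)$.

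\medskip

\noindent(b)~\emph{A flow at each vertex.} For $2\le s\le t\le T-1$, define
\[Z_i(s,t):=\sum_{j:\ f=(ij,s,t)\text{ is a candidate}}\big(x_f-1_{\{f\in\omega\}}\big).\]
By step (a), the absolute values of all row and column sums of $Z_1,\dots,Z_N$ add up to at most $\oE(n)$. The degrees fix the total length, that is, $\sum_fx_f\ell_f=\Lambda(\omega)$. Hence, by \eqref{len},
\begin{equation}\label{conserve}
\sum_{i,s,t}Z_i(s,t)\,(t-s+1)\le2\Lambda(\omega)-2\Lambda(\om)=\oE(nL).
\end{equation}

For each $i$, form a directed graph with nodes $s^+$ and $t^-$. If $Z_i(s,t)<0$, draw a \emph{true arc} $s^+\to t^-$; if $Z_i(s,t)>0$, draw a \emph{false arc} $t^-\to s^+$. The arc has length $t-s+1$ and carries the flow $|Z_i(s,t)|$. The flow on a true arc is at most the number of spells of $\om$ at $i$ with that interval, and every false arc comes from a candidate. Let $M$ be the total flow on true arcs, summed over $i$.

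A nonnegative flow is a weighted sum of distinct simple directed cycles and simple directed paths, where the total weight of the paths is at most the sum of the absolute imbalances of the nodes \cite[\S3.5]{AMO}. In our case the paths have total weight at most $\oE(n)$. True and false arcs alternate, and every cycle has at least two true arcs.

\medskip

\noindent(c)~\emph{Windows.} Fix $m\ge1$. An occurrence of a true arc in the decomposition is \emph{exceptional} if it lies on a cycle with at most $m$ true arcs, or is among the first $m$ or last $m$ true arcs of a path. Let $M_{\rm ex}$ be the total weight of these occurrences, and $\Lambda_{\rm ex}$ their weighted total length. The weight of a cycle is at most the number of closed walks with the same vertex and times. So \eqref{closed}, the Cauchy--Schwarz inequality and \eqref{len} yield
\[M_{\rm ex}\le\oE(n),\qquad\Lambda_{\rm ex}\le\Big(2M_{\rm ex}\sum_{f\in\omega}\ell_f^2\Big)^{1/2}\le\oE(nL).\]

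A \emph{window} $W$ consists of $m+1$ consecutive, distinct true arcs of one cycle or path, together with the $m$ false arcs between them. It inherits the weight $w(W)$ of that cycle or path, and its gain is defined as for walks. Each non-exceptional occurrence starts one window, and is among the first $m$ true arcs of exactly $m$ windows. Each occurrence of a false arc lies in at most $m$ windows. With \eqref{conserve} this gives
\[\sum_Ww(W)\ge M-\oE(n),\qquad\sum_Ww(W)\,\text{gain}(W)\ge-\oE(nL).\]
The windows with a given vertex and given times have total weight at most the flow on their first arc, and hence at most the number of walks with this vertex and these times. Using $1+y\le e^y$, we arrive at
\[M\le\sum_Ww(W)\big(1+\theta\,\text{gain}(W)\big)+\oE(n)\le\sum_{\text{walks with $m+1$ spells}}e^{\theta\cdot\text{gain}}+\oE(n).\]

\noindent(d)~\emph{Back to edges.} By \eqref{open}, $\E\sup_\nu M\le NT\rho\,\gamma^m+o(n)$. If $\limsup\gamma<1$, then $\E\sup_\nu M=o(n)$, because $m$ is arbitrary. A spell $f=(ij,s,t)\in\om$ that is not ambiguous has $1-x_f=-Z_i(s,t)$. Thus $\sum_{f\in\omega}(1-x_f)\le M+\oE(n)\le\oE(n)$. The $p^\nu_{ij}(t)$ and the $A_{ij}(t)$ have the same sum, so that
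\begin{equation}\label{edges}
V\Delta(\nu)\le2\sum_{f\in\omega}\ell_f(1-x_f)\le2\Big(\sum_{f\in\omega}\ell_f^2\Big)^{1/2}\Big(\sum_{f\in\omega}(1-x_f)\Big)^{1/2}.
\end{equation}
By \eqref{len} the right-hand side is at most $\oE(nL)$. This proves our first result, in which the claim about $R$ follows by taking for $\nu$ the conditional law of $\G$.

\begin{theorem}\label{T1}
Assume \eqref{ass} and $\limsup\kappa<1/(2K^3)$. Then
\[\E\sup_{\nu\ \mathrm{admissible}}\Delta(\nu)\to0.\]
In particular, $\E\Delta(\widehat\nu)\to0$ for the maximum-entropy ensemble, $\E\Delta(\widetilde\nu)\to0$ for the linear program based on the degrees alone, and $R\to0$.
\end{theorem}

\subsection{Optimality of the scale.}
Now let $\kappa\to\infty$. In view of \eqref{defR}, our aim is to show that $\sum\E[A_{ij}(t)\pi_{ij}(t)]=o(nL)$. In this subsection $\sum_f$ runs over all interior triples. Define the observable weights $w_f:=\lambda(\ell_f)B_f/\rho^4$. By \eqref{EB}, $\E\sum_fw_f=O(n)$.

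\medskip

\noindent(a)~\emph{An entropy inequality.} Let $\chi_f$ be arbitrary real functions of $Y$, and write $H$ for Shannon entropy. First, \eqref{mom} implies
\[H(\om)\ge-\E\sum_{f\in\om}\log\lambda(\ell_f).\]
Second, compare the conditional law of $\om$ with the law that includes each $f$ independently with odds $w_fe^{\chi_f}$. As relative entropy is nonnegative and $\log(1+y)\le y$,
\[H(\om\,|\,Y)\le\E\sum_fw_fe^{\chi_f}-\E\sum_{f\in\om}(\log w_f+\chi_f).\]
Third, comparing a count $b$ with the Poisson law of mean $\rho$, and using $b!\le b^b$, gives $H(b)\le\rho+\E[b\log(b/\rho)]$. We sum this over all observed $b_i(s)$ and $c_i(t)$, and attribute one term $\log(b/\rho)$ to each mark. The result is
\[H(Y)\le2NT\rho+\E\sum_{f\in\om}\log(B_f/\rho^4)+C_N.\]
Here $C_N$ accounts for the initial degrees and for the at most $N^2$ non-interior spells. It does not depend on $T$, so we may enlarge $T$ until $C_N\le n$. Inserting the three bounds into $H(\om)\le H(\om\,|\,Y)+H(Y)$, the logarithms cancel, and we are left with
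\begin{equation}\label{ent}
\E\sum_{f\in\om}\chi_f\le\E\sum_fw_fe^{\chi_f}+2NT\rho+n.
\end{equation}

\noindent(b)~\emph{Choice of $\chi_f$.} Fix $z>0$. For $f=(ij,s,t)$ put
\[y_f:=\frac1L\sum_{\tau=s}^t\pi_{ij}(\tau),\qquad\chi_f:=z\min\{1,y_f\},\]
so that $e^{\chi_f}\le1+e^zy_f$. Since $B_f$ is a function of $Y$, we have $\E[\pi_{ij}(\tau)B_f]=\E[A_{ij}(\tau)B_f]$. Hence \eqref{EB} shows that
\[\E\sum_fw_fy_f\le16(p+\delta)\sum_f\lambda(\ell_f)\,\ell_f/L=o(n).\]
By \eqref{ent}, $z\,\E\sum_{f\in\om}\min\{1,y_f\}\le Cn+e^zo(n)$, with $C$ independent of $z$. As $z$ is arbitrary, $\E\sum_{f\in\om}\min\{1,y_f\}=o(n)$.

Because $y_f\le\ell_f/L$, we have $y_f\le(1+\ell_f/L)\min\{1,y_f\}$. The Cauchy--Schwarz inequality and \eqref{len} then give $\E\sum_{f\in\om}y_f=o(n)$. Finally,
\[\sum_{i<j}\sum_{t=1}^TA_{ij}(t)\,\pi_{ij}(t)\le L\sum_{f\in\om}y_f+\Lambda(\omega\setminus\om)=\oE(nL),\]
which establishes the converse.

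\begin{theorem}\label{T2}
Assume \eqref{ass} and $\kappa\to\infty$. Then $R\to1$.
\end{theorem}

\section{Location of the transition}\label{S4}

In this section $K=1$ and $\kappa\to\kappa_\star\in(0,\infty)$. A trajectory $g$ is called admissible if its point mass is, and $\Delta(g)$ is defined accordingly. We bound from above the number of admissible trajectories at a given distance from the truth. We then compare this with a lower bound on the number of trajectories that fit the data.

\subsection{Schemes.}\label{SS:schemes}
We start by constructing the process so that times and vertices are independent. An absent edge appears with probability $\rho/N$. Put $\mu:=-\frac12N^2\log(1-\rho/N)$. Then
\begin{equation}\label{mu}
\mu\sim n/T\to\infty,\qquad8\mu^3L/N^2\to\kappa_\star^2.
\end{equation}
At each $s\in\mathbb Z$, start an independent Poisson number of \emph{intervals} with mean $\mu$. Their lengths are independent and geometric on $\{1,2,\dots\}$ with mean $L$. Each interval has two \emph{halves}, and all halves receive independent uniform \emph{labels} in $\{1,\dots,N\}$.

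Draw $G_1$, and the remaining lifetimes of its edges, independently from the stationary law. If $ij$ is absent at time $s-1\ge1$ and some interval with labels $\{i,j\}$ starts at $s$, then one such interval, chosen at random, becomes a spell. Such an interval exists with probability $1-e^{-2\mu/N^2}=\rho/N$, so the resulting trajectory has the law of $\G$. In this way $\om$ is a subset of the intervals.

A \emph{link} is an ordered pair of halves, called its tail and its head. A \emph{quadruple} is an unordered pair of links whose tails start at a common time $s$ and whose heads end at a common time $t\ge s$; its length is $t-s+1$. Given $\eta>0$, a \emph{scheme} $(S,Q)$ consists of a set $S$ of intervals contained in $[2,T-1]$ and a set $Q$ of quadruples on the halves of $S$, such that:
\begin{itemize}
\item[(i)] each half is the tail of at most one link and the head of at most one link, and the links contain no directed cycle (or loop);
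\item[(ii)] $|Q|\ge|S|-\eta n$, and the total length of $Q$ is at most $\Lambda(S)+\eta nL$.
\end{itemize}
The scheme is \emph{realized} if the tail and head of every link have equal labels. A quadruple whose links have labels $i$ and $j$ then describes the triple $(ij,s,t)$. By (i) the links form a forest. \emph{Given the intervals, a scheme is therefore realized with probability exactly $N^{-2|Q|}$.}

We claim that there is a deterministic sequence $\eta\to0$ for which the following holds with probability tending to one. For every admissible $g$ there is a realized scheme with $S=\om\setminus g$ and
\begin{equation}\label{repr}
g=(\om\setminus S)\cup\{\text{triples described by }Q\}\cup\{\text{at most $\eta n$ further spells}\}.
\end{equation}

Let $S'$ be the set of interior spells of $g$ that are not in $\omega$. For each vertex, time and type (start or end), match as many marks of $S'$ as possible with marks of $S$. By \eqref{marks} and the bound on non-interior spells, at most $\oE(n)$ marks on either side remain unmatched. Keep the spells of $S'$ whose four marks are all matched. They are candidates, and there are at least $|S|-\oE(n)$ of them. A kept spell $(ij,s,t)$ defines a link from the half matched with its start at $i$ to the half matched with its end at $i$, and likewise a link at $j$. This is a quadruple with equal labels along both links.

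It remains to remove the directed cycles, which are pairwise disjoint. A loop comes from an ambiguous spell. By \eqref{coinc}, at most $\oE(n)$ cycles contain two halves with the same start or the same end. Any other cycle, read backwards, is a closed walk. By \eqref{closed}, the number of cycles is thus at most $\oE(n)+2|\omega|/m$ for every fixed $m$, and hence at most $\oE(n)$. Discard one quadruple per cycle, and let $Q$ be what remains. Since $\Lambda(g)=\Lambda(\omega)$, its total length is at most $\Lambda(S')\le\Lambda(S)+\Lambda(\omega\setminus\om)$. The claim now follows from \eqref{len} and Markov's inequality.

\subsection{Counting the schemes.}
With $\eta$ as above, we show that
\begin{equation}\label{count}
\sum_{(S,Q)\text{ realized}}\Big(\frac{2.6}{\kappa_\star}\Big)^{2|S|}\le e^{\oP(n)}.
\end{equation}
Condition on the intervals, but not on their labels. We may assume that at most $2n$ intervals start in $[2,T-1]$, as this has probability tending to one.

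\medskip

\noindent(a)~\emph{The schemes with a given $S$.} By (ii), all but $2\eta n$ halves of $S$ are tails, and all but $2\eta n$ are heads. The sets of tails and heads can thus be chosen in $e^{o(n)}$ ways. This choice fixes $y:=|Q|$, the number $y_s$ of quadruples starting at $s$, and the number $y_t'$ ending at $t$. It also fixes the number $J_t:=\sum_{s\le t}y_s-\sum_{s<t}y_s'$ of quadruples covering time $t$. By (ii), $\sum_tJ_t\le\Lambda(S)+\eta nL$.

The tails starting at $s$ can be paired in $(2y_s-1)!!\le\sqrt2\,(2y_s/e)^{y_s}$ ways, and similarly for the heads ending at $t$. The factors $\sqrt2$ contribute at most $2^T=e^{o(n)}$. Next, for increasing $t$, assign to each pair of heads ending at $t$ an unused pair of tails starting no later than $t$. The number of assignments is at most
\[\prod_tJ_t^{y_t'}\le\prod_t(y_t'L/e)^{y_t'}e^{J_t/L},\]
where we applied $v\le e^{v-1}$ to $v=J_t/(y'_tL)$. Each quadruple can then be linked in two ways. Multiplying by $N^{-2y}$, this choice of tails and heads yields on average at most
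\[e^{o(n)}\Big(\frac{8\mu^3L}{e^3N^2}\Big)^ye^{\Lambda(S)/L}\prod_s\Big(\frac{y_s}\mu\Big)^{y_s}\prod_t\Big(\frac{y_t'}\mu\Big)^{2y_t'}\]
realized schemes.

Let $m_s\ge y_s$ and $m_t'\ge y'_t$ count the intervals of $S$ that start at $s$ and end at $t$, respectively. We may replace $y,y_s,y_t'$ by $|S|,m_s,m_t'$ at the cost of a factor $e^{o(n)}$. For $y$ this follows from (ii) and \eqref{mu}. For $y_s$, put $D:=|S|-y\le\eta n$. Superadditivity of $v\mapsto v\log(v/\mu)$ and Jensen's inequality give
\[\sum_s\Big(y_s\log\frac{y_s}\mu-m_s\log\frac{m_s}\mu\Big)\le\sum_s(m_s-y_s)\log\frac\mu{m_s-y_s}\le D\log\frac{\mu T}D=o(n),\]
and the same applies to $y'_t$. All these error terms are uniform in $S$.

Define $c_0:=3-2\log2.6=1.08897\ldots$ and
\[W(S):=e^{-c_0|S|+\Lambda(S)/L}\prod_s(m_s/\mu)^{3m_s},\]
and define $W'(S)$ in the same way from the $m_t'$. By \eqref{mu}, the conditional mean of the left-hand side of \eqref{count} is at most
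\begin{equation}\label{holder}
e^{o(n)}\sum_SW(S)^{1/3}W'(S)^{2/3}\le e^{o(n)}\sum_S\big(W(S)+W'(S)\big).
\end{equation}

\noindent(b)~\emph{The sum over $S$.} Let $I_s$ be the set of intervals starting at $s$. Then $\sum_SW(S)\le\prod_{s=2}^{T-1}\Xi_s$, where
\[\Xi_s:=\sum_{I\subseteq I_s}e^{-c_0|I|+\Lambda(I)/L}\,(|I|/\mu)^{3|I|}.\]
For $z>0$, the sum of $e^{\Lambda(I)/L}$ over the subsets of size $m$ is at most $z^{-m}\prod_{f\in I_s}(1+ze^{\ell_f/L})$. Introduce
\begin{align*}
U(z)&:=\int_0^\infty e^{-v}\log(1+ze^v)\,{\rm d}v=(1+z)\log(1+z)-z\log z,\\
D_s&:=\sup_{0\le z\le6}\Big|\sum_{f\in I_s}\log(1+ze^{\ell_f/L})-\mu U(z)\Big|.
\end{align*}
For fixed $z$ the last sum is compound Poisson, with mean $\mu(U(z)+o(1))$ and variance $O(\mu)$. It increases in $z$, and $U$ is continuous on $[0,6]$, so a finite grid of values of $z$ shows that $\E D_s=o(\mu)$. For any $z\in(0,6]$, the subsets of size $m=x\mu>0$ contribute at most $\exp(\mu F_z(x)+D_s)$ to $\Xi_s$, where
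\[F_z(x):=U(z)-x\log z+3x\log x-c_0x.\]

\noindent(c)~\emph{Choice of $z$.} For $x\le0.7$ take $z=x$. From $(1+x)\log(1+x)\le x+x^2/2$ we get $F_x(x)\le x(x/2+\log x)<0$. For $x\in[0.7,0.9]$ take $z=3$, and for $x\in[0.9,1]$ take $z=6$. As $F_z$ is convex, it suffices to evaluate it at the endpoints:
\[F_3(0.7)<-0.030,\qquad F_3(0.9)<-0.003,\qquad F_6(0.9)<-0.006,\qquad F_6(1)<-0.009.\]
For $x>1$ we have $F_6(x)\le F_6(1)+3x\log x\le3x\log x$. Altogether,
\[0\le\log\Xi_s\le\log(|I_s|+1)+D_s+3|I_s|\log^+(|I_s|/\mu).\]
The right-hand side has mean $o(\mu)$, because $|I_s|$ is Poisson with mean $\mu\to\infty$. Hence $\sum_SW(S)\le e^{\oP(n)}$. The intervals ending at a given time are also Poisson in number, with independent geometric lengths, so the same bound holds for $W'$. Now \eqref{holder} and Markov's inequality prove \eqref{count}.

\subsection{The two sides of the transition.}
Suppose first that $\kappa_\star<2.6$. By \eqref{count}, every realized scheme has $|S|\le\oP(n)$. By \S\ref{SS:schemes}, the maximum of $|\omega\setminus g|$ over admissible $g$ is then $\oP(n)$. To pass to means, note that \eqref{mom} and the independence of the pairs bound the variances of $|\om|$ and $\Lambda(\om)/L$ by $O(n+n^2/N^2)$. Together with \eqref{len}, this shows that
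\begin{equation}\label{lln}
|\omega|/n\to1\quad\text{and}\quad\Lambda(\omega)/(nL)\to1\qquad\text{in mean.}
\end{equation}
So the maximum above is $\oE(n)$, and \eqref{edges} gives $\E\max_g\Delta(g)\to0$. The conditional law of $\G$ is supported on admissible trajectories, so that $R\to0$.

Now suppose that $\kappa_\star>e$. As we seek a lower bound on $R$, we may assume $T\ge NL$. Since $L=O(N^2)$, we then have $Nd\log(NT)=o(n)$. Let $\mathscr C$ be the set of trajectories with data $Y$.

\medskip

\noindent(a)~\emph{Many trajectories fit the data.} Let $n_{01},n_{10},n_{00},n_{11}$ count the transitions of each type in $\G$, over all pairs. These counts and $|G_1|$ are functions of $Y$, and they determine the probability $P_0$ of the realized trajectory. Given $Y$, the trajectory is therefore uniform on $\mathscr C$, and $|\mathscr C|=P(Y)/P_0$, where $P$ is the probability mass function of $Y$. By \eqref{lln}, each of $n_{01}$, $n_{10}$, $n_{00}\rho/N$ and $n_{11}/L$ equals $n+\oP(n)$. Hence
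\[\log P_0\le n_{01}\log(\rho/N)-n_{10}\log L-2n+\oP(n).\]

Let $P'$ be the law under which the $k_i(1)$ are uniform on $\{0,\dots,N-1\}$, the observed $b_i(s)$ and $c_i(t)$ are Poisson with mean $\rho$, and all are independent. The factorials are negligible by \eqref{coinc}, and $2NT\rho\sim4n$, so that
\[\log P'(Y)=2(n_{01}+n_{10})\log\rho-4n+\oP(n).\]
The event $P(Y)\le e^{-\sqrt n}P'(Y)$ has probability at most $e^{-\sqrt n}$. Moreover, $|n_{01}-n_{10}|\le|G_1|+|G_T|$, which remains $\oP(n)$ after multiplication by $|\log(\rho^2L)|=O(\log N)$. Combining these facts,
\begin{equation}\label{many}
\log|\mathscr C|\ge n_{01}\log(N\rho^3L)-2n+\oP(n)=2n\log(\kappa_\star/e)+\oP(n).
\end{equation}

\noindent(b)~\emph{Few of them are close to the truth.} By \eqref{repr}, each $g\in\mathscr C$ is determined by a realized scheme and at most $\eta n$ further spells. At most $|G_1|+|G_T|$ of these are non-interior, each with at most $N^2T$ possibilities, which gives $e^{\oP(n)}$ choices. The others are candidates, of total length at most $\Lambda(\omega)$, and $\Lambda(\omega)\le2nL$ with probability tending to one.

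Fix $\varepsilon>0$. By \eqref{EB}, the sum $\Phi$ of $e^{-\varepsilon\ell_f/L}$ over all candidates has mean $O(N^2TL\rho^4/\varepsilon)=O(n/\varepsilon)$. The number of sets of at most $\eta n$ candidates with total length at most $2nL$ is bounded by
\[e^{2\varepsilon n}\eta^{-\eta n}\prod_{f\text{ candidate}}\big(1+\eta e^{-\varepsilon\ell_f/L}\big)\le e^{2\varepsilon n}\eta^{-\eta n}e^{\eta\Phi}=e^{2\varepsilon n+\oP(n)}.\]
As $\varepsilon$ is arbitrary, \eqref{count} implies that, for each $x>0$,
\begin{equation}\label{few}
\log\big|\{g\in\mathscr C:|\om\setminus g|\le xn\}\big|\le2xn\log(\kappa_\star/2.6)+\oP(n).
\end{equation}
Let $\omega'$ be a uniform sample from $\mathscr C$, independent of $\omega$ given $Y$, and put
\begin{equation}\label{defu}
u:=\frac{\log(e/2.6)}{\log(\kappa_\star/2.6)}\in(0,1).
\end{equation}
For $x<1-u$, the set in \eqref{few} is an exponentially small fraction of $\mathscr C$, by \eqref{many}. With \eqref{lln} we conclude that $\E|\omega\cap\omega'|\le(u+o(1))n$.

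\medskip

\noindent(c)~\emph{From spells to edges.} The sum $\sum\E[A_{ij}(t)\pi_{ij}(t)]$ is the mean number of pairs $(ij,t)$ covered by both $\omega$ and $\omega'$. For $v:=\log(1/u)$, the common spells contribute
\[\E\Lambda(\omega\cap\omega')\le vL\,\E|\omega\cap\omega'|+\E\sum_{f\in\omega}(\ell_f-vL)^+\le\big(uv+e^{-v}+o(1)\big)nL,\]
by \eqref{mom} and \eqref{len}. Here $uv+e^{-v}=u\log(e/u)$.

The remainder comes from overlapping spells $f=(ij,s,t)\in\omega$ and $f'=(ij,s',t')\in\omega'$ with $f\ne f'$. Fix $J\ge1$. Since $\omega'$ has the same law as $\omega$, \eqref{len} shows that spells that are non-interior or longer than $JL$ contribute $O(nL/J)+o(nL)$. In all other cases $f'$ is a candidate. So, within distance $JL$ of $[s,t]$, either $b_i(s')b_j(s')\ge1$ for some $s'\ne s$, or $c_i(t')c_j(t')\ge1$ for some $t'\ne t$. By \eqref{mom} and \eqref{small}, the mean number of such $f$ is $O(nJL(\rho^2+\rho/N))=o(n)$, and they contribute $o(nL)$.

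We now let $J\to\infty$, and use \eqref{defR} with $V\sim nL$. As the case $\kappa_\star=0$ is covered by Theorem~\ref{T1}, we have proved the following.

\begin{theorem}\label{T3}
Assume \eqref{ass} with $K=1$, and let $\kappa\to\kappa_\star<\infty$.
\begin{itemize}
\item[(i)] If $\kappa_\star<2.6$, then $\E\max_g\Delta(g)\to0$, where the maximum is over all admissible trajectories, and $R\to0$. This covers every trajectory with the observed data. It also covers every trajectory that has the fewest spells among those with the observed degrees.
\item[(ii)] If $\kappa_\star>e$, then, with $u$ given by \eqref{defu},
\[\liminf R\ge1-u\log(e/u)>0.\]
\end{itemize}
\end{theorem}

\section{Numerical illustrations}\label{S5}

We close by evaluating the asymptotic formulas in the homogeneous case; no simulation is involved. Table~\ref{tab} shows that the loss of information is abrupt. The error vanishes for $\kappa_\star<2.6$, whereas at $\kappa_\star=4$ at least $66\%$ of the variance is out of reach of any estimator.

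\begin{table}[ht]
\centering
\caption{Limiting value of $R$ according to Theorems~\ref{T2} and~\ref{T3}.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$\kappa_\star$&$<2.6$&$3$&$4$&$6$&$10$&$\infty$\\
\midrule
$R$&$0$&$\ge0.32$&$\ge0.66$&$\ge0.79$&$\ge0.85$&$1$\\
\bottomrule
\end{tabular}
\end{table}

For $N=10^6$ and $d=100$, the formulas place the transition between $L=3.67\cdot10^5$ and $L=3.85\cdot10^5$. About $130$ edges then appear, and as many disappear, between two consecutive observations. The condition of Theorem~\ref{T1} for the maximum-entropy estimator reads $L>2\cdot10^6$, which corresponds to fewer than $25$ new edges per step.

Two questions remain open: the exact position of the transition in $[2.6,e]$, and how far beyond $\kappa=1/2$ reconstruction is possible in polynomial time.

\end{document}
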